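\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\mstd}{m^{\mathrm{std}}}
\newcommand{\mall}{m^{\mathrm{all}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Complex Phaseless Interpolation Needs $4n$ Non-adaptive Points Exactly When the Degree $n$ Is a Power of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Przyby\l{}ek and Siedlecki have shown that a real polynomial of degree at most $n$ needs exactly $2n+1$ non-adaptive phaseless evaluations, and they have asked how many evaluations a complex polynomial needs. It is known that $4n$ points suffice. The $4d-4$ conjecture of phase retrieval, with $d=n+1$, predicted that fewer never suffice, even if evaluations are replaced by arbitrary linear functionals. This was proved when $n$ is a power of two, and refuted by computer for $n=3$ and $n=5$. We decide it in every dimension. Let $\alpha(n)$ be the number of ones in the binary expansion of $n$. We show that (1) if $n$ is not a power of two, there exist $4n-1$ points that determine every polynomial up to a phase, and, given these points, reconstruction takes $O(n^3)$ arithmetic operations; (2) for every $n\ge1$ there exist $4n+1-\alpha(n)$ linear functionals whose absolute values determine every polynomial up to a phase. Together with known lower bounds, (2) shows that the largest possible saving over $4d-4$ measurements in $\C^d$ lies between $\alpha(d-1)-1$ and $2\alpha(d-1)-2$, and it gives the exact minimal number of measurements for all odd $d\ge3$ with $\alpha(d-1)\le3$.
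\end{abstract}

\section{Introduction}

Phase retrieval is the task of recovering a vector from the absolute values of linear measurements. When the vector is a polynomial $p$ and the measurements are its values, the task becomes phaseless polynomial interpolation: find $p$, up to a constant factor of modulus one, from the numbers $|p(z_j)|$. One wants to know both how many measurements determine $p$ and how much computation is needed to find it.

Przyby\l{}ek and Siedlecki studied these two costs in \cite{PS20,PS26}. For real or rational polynomials of degree at most $n$, with all points fixed in advance, their answer is complete: $2n+1$ points allow reconstruction in polynomial time, and $2n$ points never determine all polynomials \cite[Theorem 1]{PS26}. For complex polynomials they gave an algorithm with $(2n+1)^2$ points and asked for the minimal number \cite[Section 5]{PS20}.

The non-adaptive complex problem is closely tied to a basic question of phase retrieval. Bodmann and Hammen \cite{BH} found $4n$ points on two circles that suffice. Bandeira, Cahill, Mixon and Nelson \cite{BCMN} conjectured that $4d-4$ generic measurements suffice in $\C^d$ and that fewer never do; here $d=n+1$, so $4d-4=4n$. Conca, Edidin, Hering and Vinzant \cite{CEHV} proved the first part, and proved the second part when $n$ is a power of two. Vinzant \cite{Vin} then found $11$ measurements for $n=3$, a number recently shown to be optimal by Huang and Kim \cite{HK}. Kim \cite{Kim} found $19$ for $n=5$. These are the only degrees in which we know of earlier counterexamples, and both are verified by computer algebra.

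In the other direction, Heinosaari, Mazzarella and Wolf \cite{HMW} showed that at most $2\alpha(n)-2$ measurements can be saved, where $\alpha(n)$ is the number of ones in the binary expansion of $n$. A saving of order $\alpha(n)$ is known for a more permissive problem, in which one may measure Hermitian forms of arbitrary rank \cite{HMW,WX}. It comes from Milgram's bilinear maps \cite{Mil}. The square of the absolute value of a linear functional, however, is a form of rank one. This leaves two questions:
\begin{enumerate}
\item For which $n$ are $4n$ measurements necessary? Does the answer change if only evaluations are allowed?
\item Can absolute values of linear functionals achieve a saving of order $\alpha(n)$, or any unbounded saving?
\end{enumerate}
We answer both.

Our first main result (Theorem~\ref{t:points}) is that $4n-1$ suitably chosen evaluation points suffice whenever $n$ is not a power of two. Thus the $4d-4$ conjecture holds exactly in the dimensions $d=2^k+1$, and in every other dimension it fails already for polynomial interpolation. Given the points, every polynomial is reconstructed by linear algebra. We put $2n+1$ points on the real line. As in Kim's example, the remaining points must be such that no non-constant real rational function of degree at most $n$ is real at all of them. We build these points from a binary tree of clusters. At each branching of the tree, an unwanted rational function would give a real number with a negative square.

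Our second main result (Theorem~\ref{t:all}) is that $4n+1-\alpha(n)$ linear functionals suffice for every $n\geq 1$. They are not evaluations, but they can be taken arbitrarily close to evaluations at any prescribed distinct real points. The proof shows that a Milgram-type system of Hermitian forms is a limit of systems spanned by the same number of forms of rank one.

Finally, we combine these results with the known lower bounds (Theorem~\ref{t:exact}). For general functionals this determines the optimal saving within a factor of two in every dimension, and exactly in two infinite families of dimensions besides $d=2^k+1$.

Section 2 fixes the notation and states the known bounds. Section 3 constructs the $4n-1$ points and gives the reconstruction algorithm. Section 4 treats general linear functionals.

\section{Setting}

Throughout, $n\ge1$. We write $\C_n[x]$ and $\R_n[x]$ for the spaces of complex and real polynomials of degree at most $n$. We write $p\sim q$ if $q=\omega p$ for some $\omega\in\C$ with $|\omega|=1$.

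In the language of information-based complexity, a \emph{non-adaptive information operator} is a map
$$p\longmapsto\big(|L_1(p)|,\dots,|L_m(p)|\big),$$
where $L_1,\dots,L_m$ are fixed complex linear functionals on $\C_n[x]$. We say that the functionals \emph{identify} $\C_n[x]$ if any two polynomials with the same image are equivalent under $\sim$. Let $\mall(n)$ be the least $m$ for which this is possible. Let $\mstd(n)$ be the least $m$ when each functional must be an evaluation $p\mapsto p(z)$ with $z\in\C$. Thus $\mall(n)$ is the minimal number of vectors that do phase retrieval in $\C^{n+1}$.

Computational cost is measured as in \cite{PS20}, by counting arithmetic operations and comparisons on exact real numbers. The evaluation points are given to the algorithm.

The following known results are used only in Theorem~\ref{t:exact} and the closing remark.

\begin{theorem}[Known bounds]\label{t:known}
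Put $\epsilon(n)=1$ if $n$ is even and $\alpha(n)\equiv2\pmod4$, put $\epsilon(n)=2$ if $n$ is even and $\alpha(n)\equiv3\pmod4$, and put $\epsilon(n)=0$ otherwise. Then
$$4n+2-2\alpha(n)+\epsilon(n)\ \le\ \mall(n)\ \le\ \mstd(n)\ \le\ 4n .$$
\end{theorem}

The upper bound is from \cite{BH}. The lower bound is from \cite{HMW} and rests on Mayer's non-embedding theorem for complex projective spaces; see also \cite{WX}. In \cite{HMW} it is a bound on the number of positive forms that sum to the identity. An identifying family spans the dual space, so a linear change of coordinates brings it to this form.

For a polynomial $p$, let $p^{\#}$ be the polynomial with conjugate coefficients. On the real line $|p|^2=pp^{\#}$, so $2n+1$ real points determine $pp^{\#}$. The remaining ambiguity has the following classical description.

\begin{lemma}[Ambiguity on the real line]\label{l:line}
Let $p,q\in\C_n[x]$ satisfy $pp^{\#}=qq^{\#}$ and $p\not\sim q$. Then
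$$p=g\,(U+iV),\qquad q=\omega g\,(U-iV),$$
where $|\omega|=1$, the polynomials $U,V\in\R_k[x]$ are coprime and linearly independent, $1\le k\le n$, and $0\ne g\in\C_{n-k}[x]$.
\end{lemma}
\begin{proof}
Both $p$ and $q$ are non-zero. Write $p=gp_1$ and $q=gq_1$ with $p_1,q_1$ coprime. From $p_1p_1^{\#}=q_1q_1^{\#}$ we get $q_1\mid p_1^{\#}$ and $\deg q_1=\deg p_1$. Hence $q_1=\omega p_1^{\#}$ with $|\omega|=1$. The degree $k$ of $p_1$ is positive, because $p\not\sim q$. Write $p_1=U+iV$ with $U,V$ real. Since $p_1$ and $p_1^{\#}$ are coprime and non-constant, $U$ and $V$ are coprime and linearly independent.
\end{proof}

\section{Polynomial-time phaseless interpolation from $4n-1$ points}

The polynomials of Lemma~\ref{l:line} have the same absolute value at $z$ exactly when $g(z)=0$ or $U(z)V(\bar z)=V(z)U(\bar z)$. This reduction is also the starting point of \cite{Kim}, where the non-real points lie on a second line. Our points will be arranged differently. The tools we use to study them, namely degeneration and the differential equation attached to a Wronskian, are standard in real Schubert calculus \cite{EG,Sot}.

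A \emph{pencil} is a two-dimensional space $P$ of complex polynomials. It is \emph{real} if it has a basis of real polynomials. For a basis $U,V$ put
$$S_P(z,w)=U(z)V(w)-V(z)U(w)=\sum_{k<l}\pi_{kl}\,(z^kw^l-z^lw^k).$$
The numbers $\pi_{kl}$ are the Pl\"ucker coordinates of $P$, defined up to a common factor. We say that $P$ \emph{passes through} a point $z$ if $S_P(z,\bar z)=0$, and through a set if it passes through each of its points.

The non-zero elements of $P$ have exactly two degrees $a<b$. We call $(a,b)$ the \emph{degrees} of $P$ and $a+b$ its \emph{weight}. Similarly, they have exactly two orders of vanishing $c<d$ at any point $x_0$, which we call the \emph{orders} of $P$ at $x_0$. Choosing a basis adapted to the degrees, or to the orders, gives the following facts.
\begin{itemize}
\item $\pi_{ab}$ is the only non-zero coordinate $\pi_{kl}$ with $k+l\ge a+b$.
\item If $x_0=0$, then $\pi_{cd}$ is the only non-zero coordinate with $k+l\le c+d$.
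\item The Wronskian $W=UV'-U'V$ has degree $a+b-1$ and vanishes to order $c+d-1$ at $x_0$. The rational function $U/V$ has local degree $d-c$ at $x_0$.
\end{itemize}
The real pencils in $\C_n[x]$ of weight at most $r$ form a compact set. The coefficients of $W$ are linear forms in the $\pi_{kl}$ with no common zero on the complex Grassmannian. They therefore define a finite map, so only finitely many pencils have a given Wronskian up to a scalar.

\begin{lemma}[Shrinking a cluster]\label{l:shrink}
Let $Z\subset\C$ be finite, let $x_0\in\R$, and let $\varepsilon_j\to0$ be positive numbers. Suppose that real pencils $P_j\subseteq\C_n[x]$ pass through $x_0+\varepsilon_jZ$ and converge to a pencil with orders $(c,d)$ at $x_0$. Then some real pencil in $\C_n[x]$ passes through $Z$ and either has weight less than $c+d$ or has degrees $(c,d)$.
\end{lemma}
\begin{proof}
We may assume $x_0=0$. The pencil $\{f(\varepsilon_jx)\colon f\in P_j\}$ passes through $Z$, and its coordinates are $\varepsilon_j^{k+l}\pi_{kl}(P_j)$. If $k+l\ge c+d$ and $(k,l)\ne(c,d)$, then the ratio of its $(k,l)$ coordinate to its $(c,d)$ coordinate tends to zero. So all these coordinates vanish at any limit point of the rescaled pencils. Such a limit point has the required properties.
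\end{proof}

The next lemma is the step that fails for complex pencils.

\begin{lemma}[Joining two clusters]\label{l:join}
Let $N\ge2$ be even. Let $\mathcal F$ be the set of real pencils in $\C_{2N-1}[x]$ of weight at most $2N$ whose orders, at each of the points $1$ and $-1$, either equal $(0,N)$ or have sum greater than $N$. For all sufficiently large real $y$, no pencil in $\mathcal F$ passes through $iy$.
\end{lemma}
\begin{proof}
For a pencil $P$ of weight at most $2N$ consider
$$s_P(y)=S_P(iy,-iy)=-2i\sum_{k<l}\pi_{kl}\,\sin\frac{(l-k)\pi}{2}\;y^{k+l}.$$
This is an odd polynomial, so its degree is at most $2N-1$. If $P$ has weight $2N-1$, then the degree is exactly $2N-1$.

The Wronskian of $P\in\mathcal F$ has degree at most $2N-1$ and is divisible by $(x^2-1)^{N-1}$. Up to a scalar it is therefore
$$(x^2-1)^{N-1}\qquad\text{or}\qquad(x^2-1)^{N-1}(x-\gamma)\quad\text{with }\gamma\in\R .$$
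Call $P$ \emph{exceptional} if the first case holds or if $\gamma=\pm1$. There are finitely many exceptional pencils, and we claim that $s_P\neq 0$ for each of them. In the first case the weight is $2N-1$, so this is clear. If $\gamma=\pm1$, then the orders at $-\gamma$ are $(0,N)$, and the orders at $\gamma$ have the odd sum $N+1$. So $U/V$ has different local degrees at $1$ and $-1$. It is therefore not an even function, which means that $s_P\ne0$. Consequently no exceptional pencil passes through $iy$ for large $y$.

Now let $P\in\mathcal F$ be non-exceptional. Its orders at both $1$ and $-1$ are $(0,N)$. Its degrees satisfy $a+b=2N$ and $b\le2N-1$. Hence $a\ge1$, and $e=b-a$ is an even number with $e\ge2$. Every $f\in P$ satisfies
$$Wf''-W'f'+W_2f=0,\qquad W_2=U'V''-U''V' .$$
The polynomial $W_2$ is divisible by $(x^2-1)^{N-2}$. It has degree $2N-3$, and its leading coefficient is $ab$ times that of $W$. Cancelling the common factor, we get, for some real $\kappa$,
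\begin{equation}\label{e:ode}
(x^2-1)(x-\gamma)f''-\big(2(N-1)x(x-\gamma)+x^2-1\big)f'+\big(ab(x-\gamma)+\kappa\big)f=0 .
\end{equation}
Evaluating \eqref{e:ode} and its derivative at $x=\gamma$ gives
$$-(\gamma^2-1)f'(\gamma)+\kappa f(\gamma)=0,\qquad(\kappa-2N\gamma)f'(\gamma)+ab\,f(\gamma)=0 .$$
Since $\gamma$ is a simple root of $W$, the orders at $\gamma$ are $(0,2)$, so some $f\in P$ has $f(\gamma)\ne0$. The determinant of the two equations must then vanish:
\begin{equation}\label{e:conic}
\kappa^2-2N\gamma\kappa+ab(\gamma^2-1)=0 .
\end{equation}

Suppose that the lemma is false. Then there are non-exceptional $P_j\in\mathcal F$ passing through $iy_j$, with $y_j\to\infty$. After taking a subsequence, they all have the same degrees $(a,b)$ and converge to a real pencil $P$. Dividing $s_{P_j}(y_j)=0$ by $y_j^{2N-1}$ shows that the coefficient of $y^{2N-1}$ in $s_P$ is zero. So the weight of $P$ is not $2N-1$. It is at least $2N-1$, because $(x^2-1)^{N-1}$ divides the Wronskian. Hence $P$ has weight $2N$, and its degrees are again $(a,b)$. The polynomials $W$ and $W_2$ depend linearly on the Pl\"ucker coordinates, and the degree of $W$ does not drop in the limit. Therefore \eqref{e:ode} and \eqref{e:conic} hold for $P$ as well, with real $\gamma$ and $\kappa$.

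Choose a basis $U=x^a+ux^{a-1}+\cdots$, $V=x^b+vx^{b-1}+\cdots$ of $P$. The coefficient of $x^{2N-1}$ in $U(x)V(-x)-V(x)U(-x)$ is $\pm2(u-v)$, so $u=v$. Substitute $U$ and $V$ into \eqref{e:ode}, and take the coefficients of $x^a$ and $x^b$ respectively. This gives
$$(e+1)u=\gamma a-\kappa,\qquad(e-1)v=\kappa-\gamma b .$$
With $u=v$ and $a+b=2N$, these equations yield $\kappa=(N+\frac12)\gamma$. Since $ab=N^2-e^2/4$, equation \eqref{e:conic} becomes
$$(1-e^2)\,\gamma^2=4ab .$$
The left side is at most zero and the right side is positive, a contradiction.
\end{proof}

\begin{lemma}[Binary tree of points]\label{l:tree}
For every power of two $N\ge2$ there is a set $Z_N$ of $N-1$ points in the open upper half-plane such that every real pencil of weight at most $N$ passing through $Z_N$ has degrees $(0,N)$.
\end{lemma}
\begin{proof}
Take $Z_2=\{i\}$. The only pencil of weight at most $2$ whose degrees are not $(0,2)$ is spanned by $1$ and $x$, and it does not pass through $i$.

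Given $Z_N$, fix $y>0$ as in Lemma~\ref{l:join} and put
$$Z_{2N}=(-1+\varepsilon Z_N)\ \cup\ (1+\varepsilon Z_N)\ \cup\ \{iy\}.$$
We claim that this works for all small $\varepsilon>0$. Otherwise, along a sequence $\varepsilon_j\to0$, there are real pencils through these sets that have weight at most $2N$ and degrees other than $(0,2N)$. They lie in $\C_{2N-1}[x]$. Let $P$ be the limit of a subsequence. It passes through $iy$.

Suppose that the orders $(c,d)$ of $P$ at $1$ or at $-1$ satisfy $c+d\le N$. Lemma~\ref{l:shrink} gives a real pencil through $Z_N$ that has weight less than $N$ or degrees $(c,d)$. By the induction hypothesis, the first alternative is impossible and $(c,d)=(0,N)$. Thus $P\in\mathcal F$, contrary to the choice of $y$.
\end{proof}

\begin{example}[The first branching]
We have $Z_4=\{-1+i\varepsilon,\ 1+i\varepsilon,\ iy\}$. Consider a pencil of degrees $(1,3)$ without a common root. It corresponds to a rational function $F(x)=x^2+\beta x+\tau/(x+u)$ with real parameters. As $\varepsilon\to0$, the first two points impose $F'(1)=F'(-1)=0$. As $y\to\infty$, the third imposes $\beta=0$. Together these conditions say that $\tau=2(u+1)^2=-2(u-1)^2$, which has no real solution.
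\end{example}

If $n<N$, then the degrees $(0,N)$ do not occur in $\C_n[x]$. If also $N<2n$, then $Z_N$ fits among the $2n-2$ non-real points at our disposal. A power of two with $n<N<2n$ exists exactly when $n$ is not itself a power of two.

\begin{lemma}[Choice of the non-real points]\label{l:choice}
If $n$ is not a power of two, there is a set $Z\subset\Q(i)$ of $2n-2$ points in the open upper half-plane such that:
\begin{enumerate}
\item[(A)] no real pencil in $\C_n[x]$ passes through $Z$;
\item[(B)] for $1\le k<n$, no pencil in $\C_k[x]$, real or not, passes through $2k-1$ points of $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\zeta=2+i$. No positive power of $\zeta$ is real, because $\zeta/\bar\zeta=(3+4i)/5$ is not a root of unity. Let $N$ be the power of two with $n<N<2n$.

We show by induction on $r\ge N-1$ that there is a set $Y$ of $r$ points in the upper half-plane through which no real pencil in $\C_n[x]$ of weight at most $r+1$ passes. For $r=N-1$ take $Y=Z_N$. Given such a set $Y$, consider $\varepsilon Y\cup\{\zeta\}$. Suppose that real pencils in $\C_n[x]$ of weight at most $r+2$ pass through this set for arbitrarily small $\varepsilon>0$. Let $P$ be a limit of such pencils as $\varepsilon\to0$. By Lemma~\ref{l:shrink}, its orders at $0$ have sum at least $r+2$. Its weight is at most $r+2$, so it has a single non-zero coordinate $\pi_{ab}$. But $P$ passes through $\zeta$, so $\zeta^{b-a}$ is real, a contradiction.

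Every pencil in $\C_n[x]$ has weight at most $2n-1$. So the case $r=2n-2$ gives a set with property (A). By compactness, (A) is preserved under small movements of the points.

Fix $k$. Because the Grassmannian is projective, the tuples of pairs $(z_j,w_j)$, $1\le j\le2k-1$, at which $S_P$ vanishes for some pencil $P\subseteq\C_k[x]$ form an algebraic set. Restricting to $w_j=\bar z_j$, we see that the tuples $(z_j)$ through which some such pencil passes form a real algebraic subset of $\C^{2k-1}$. This subset does not contain the tuple $z_j=j\zeta$. Indeed, $S_P(s\zeta,s\bar\zeta)$ is a polynomial in $s$ whose degree equals the weight of $P$, and it vanishes at $0$. It therefore has at most $2k-2$ positive roots.

Hence (B) holds on an open dense set of configurations. Both properties hold on a non-empty open set, which contains a configuration with all points in $\Q(i)$.
\end{proof}

\begin{theorem}[$4n-1$ points are sufficient]\label{t:points}
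Suppose that $n$ is not a power of two, and let $Z$ be as in Lemma~\ref{l:choice}. Then the evaluations at the points of $Z$ and at any $2n+1$ distinct real points identify $\C_n[x]$. Moreover, given these $4n-1$ points and the absolute values of $p\in\C_n[x]$ at them, a polynomial equivalent to $p$ can be computed in $O(n^3)$ arithmetic operations.
\end{theorem}
\begin{proof}
It is enough to give the algorithm. Interpolate $G=pp^{\#}$ from the real points. If $G=0$, output $0$. Otherwise, for each $z\in Z$ impose one linear equation on an unknown $f\in\C_n[x]$:
$$f(z)=0\quad\text{if }|p(z)|=0,\qquad\qquad|p(z)|^2f(\bar z)=G(\bar z)f(z)\quad\text{otherwise}.$$
Let $E$ be the space of solutions. It contains $p$, because $G(\bar z)=p(\bar z)\overline{p(z)}$.

Each equation confines the pair $(f(z),f(\bar z))$ to a line in $\C^2$. So every pencil contained in $E$ passes through $Z$. If $\dim E\ge3$, then $E$ contains a pencil lying in $\C_{n-1}[x]$, contrary to (B). Hence $\dim E\le2$.

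Compute a basis $(f_j)$ of $E$, and write $p=\sum_j c_jf_j$. The Hermitian matrix $X_{jl}=c_j\bar c_l$ satisfies the linear system
\begin{equation}\label{e:lift}
\sum_{j,l}X_{jl}\,f_jf_l^{\#}=G .
\end{equation}
We claim that it is the only Hermitian solution. Otherwise the homogeneous system has a non-zero Hermitian solution. That solution cannot be semidefinite, since a non-trivial sum of squared absolute values of polynomials does not vanish on $\R$. So $\dim E=2$, and diagonalising the solution gives a basis $q_1,q_2$ of $E$ with $q_1q_1^{\#}=q_2q_2^{\#}$.

By Lemma~\ref{l:line} we have $E=gP$, where $P\subseteq\C_k[x]$ is a real pencil and $\deg g\le n-k$. Then $g(z)g(\bar z)S_P(z,\bar z)=0$ for all $z\in Z$. Since $Z$ lies in the upper half-plane, each root of $g$ accounts for at most one point of $Z$. So $P$ passes through at least $n+k-2$ points of $Z$. For $k=n$ this contradicts (A). For $k<n$ we have $n+k-2\ge2k-1$, which contradicts (B). This proves the claim.

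Solve \eqref{e:lift}. A non-zero column of $X$ gives a non-zero scalar multiple $f$ of $p$. Choose one of the real points $x_0$ with $|p(x_0)|\ne0$, and output $|p(x_0)|\,f/f(x_0)$. This polynomial is equivalent to $p$. We have solved three linear systems of size $O(n)$, so the cost is $O(n^3)$.
\end{proof}

\begin{remark}
The points of $Z$ come from compactness arguments. We make no claim about their bit-size, the time needed to find them, or the stability of the reconstruction. They depend only on $n$.
\end{remark}

\section{The case of $4n+1-\alpha(n)$ linear functionals}

In this section we allow arbitrary linear functionals and save $\alpha(n)-1$ measurements. We identify a Hermitian matrix $H=(H_{ab})_{a,b=0}^n$ with the polynomial $H(z,w)=\sum_{a,b} H_{ab}z^aw^b$. Entries with an index outside $\{0,\dots,n\}$ are taken to be zero. Let $\mathcal D$ be the set of differences
$$H(z,w)=p(z)p^{\#}(w)-q(z)q^{\#}(w),\qquad p,q\in\C_n[x].$$
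Such a difference is zero exactly when $p\sim q$. For a linear functional $L$, the number $|L(p)|^2-|L(q)|^2$ is the value at $H$ of a real linear form on Hermitian matrices. We denote this form by $\widehat L$.

Call a finite family of real linear forms \emph{separating} if it has no common zero in $\mathcal D\setminus\{0\}$. Then $L_1,\dots,L_m$ identify $\C_n[x]$ exactly when $\widehat L_1,\dots,\widehat L_m$ is separating. The set $\mathcal D$ is a closed cone, since it consists of the matrices with at most one positive and at most one negative eigenvalue. By compactness of its unit sphere, \emph{every family sufficiently close to a separating family is separating}.

Put
$$\rho=\sum_{j\ge0}\Big\lfloor\frac n{2^j}\Big\rfloor=2n-\alpha(n),\qquad m=2n+1+\rho,$$
and fix distinct real points $x_1,\dots,x_m$. By the \emph{line forms} we mean $H\mapsto H(x_s,x_s)$ for $1\le s\le2n+1$.

We start from a separating family of $m$ forms, without requiring them to be of the type $\widehat L$. Families of this size are known \cite{HMW,WX}, and the dyadic idea behind them goes back to Milgram \cite{Mil}. We need the following specific version, so we include a proof. For $j,k\ge0$ define
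$$\mu_{j,k}(H)=\im\sum_{a+b=k}\ \sum_{r=0}^{2^j-1}(-1)^b\,H_{2^ja+r,\;2^jb+r}.$$
If $k$ is even, the sum is real and $\mu_{j,k}=0$. If $k>2\lfloor n/2^j\rfloor$, all terms are zero. So for each $j$ only the $\lfloor n/2^j\rfloor$ odd values $k<2\lfloor n/2^j\rfloor$ matter. This leaves $\rho$ forms in total.

\begin{lemma}[Dyadic forms]\label{l:dyadic}
The line forms together with these $\rho$ forms $\mu_{j,k}$ are separating.
\end{lemma}
\begin{proof}
Suppose that they all vanish at some $H\in\mathcal D\setminus\{0\}$. By Lemma~\ref{l:line},
$$H(z,w)=2i\,g(z)g^{\#}(w)\big(V(z)U(w)-U(z)V(w)\big),$$
where $g\neq 0$ and $U,V$ are real, coprime and linearly independent. Let $j$ be the largest integer such that $U=U_1(x^{2^j})$ and $V=V_1(x^{2^j})$ for some polynomials $U_1,V_1$. Write $g=\sum_{r<2^j}x^rg_r(x^{2^j})$. Then for $0\le r<2^j$,
$$\sum_{a,b}H_{2^ja+r,\;2^jb+r}\,z^aw^b=2i\,g_r(z)g_r^{\#}(w)\big(V_1(z)U_1(w)-U_1(z)V_1(w)\big).$$
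Put $w=-z$, sum over $r$, and take imaginary parts of the coefficients. We obtain
$$0=\sum_k\mu_{j,k}(H)\,z^k=\big(K(z)+K^{\#}(z)\big)\big(V_1(z)U_1(-z)-U_1(z)V_1(-z)\big),$$
where $K(z)=\sum_rg_r(z)g_r^{\#}(-z)$.

For real $y$ we have $(K+K^{\#})(iy)=\sum_r\big(|g_r(iy)|^2+|g_r(-iy)|^2\big)$, so the first factor is a non-zero polynomial. Hence $U_1/V_1$ is an even function. As $U_1$ and $V_1$ are coprime, they are both even or both odd. They cannot both be odd, since they would then share the root $0$. So both are even, contrary to the choice of $j$.
\end{proof}

The next lemma shows which forms we can approximate. The $m$ evaluations at real points give only $2n+1$ independent forms, so they satisfy $\rho$ linear relations. After a small perturbation, each relation produces a new form to first order. This device is familiar from border rank constructions, such as \cite{Sch}.

By an \emph{array} we mean a family of complex numbers $\lambda_{c,b}$, indexed by all integers $c$ and by $0\le b\le n$. Its \emph{shifts} are the forms
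$$\nu_t^{\lambda}(H)=\im\sum_{a,b=0}^n\lambda_{a-t,\,b}\,H_{ab}.$$

\begin{lemma}[Shifts from perturbed evaluations]\label{l:perturb}
Suppose that the line forms together with $\nu_1^\lambda,\dots,\nu_\rho^\lambda$ are separating for some array $\lambda$. Then there are linear functionals $L_1,\dots,L_m$, arbitrarily close to the evaluations at $x_1,\dots,x_m$, that identify $\C_n[x]$.
\end{lemma}
\begin{proof}
Let $\omega_s=\prod_{s'\ne s}(x_s-x_{s'})^{-1}$ be the barycentric weights. They satisfy $\sum_s\omega_sf(x_s)=0$ whenever $\deg f\le m-2$. For each $b$, solve the Vandermonde system
$$\sum_{s=1}^m\omega_s\,x_s^{\,l}\,\theta_{s,b}=-i\,\lambda_{l-\rho,\,b},\qquad0\le l<m .$$
For $p=\sum_b p_bx^b$ and $\varepsilon>0$ define $L_s(p)=p(x_s)+\varepsilon\sum_b\overline{\theta_{s,b}}\,p_b$. Then
$$\widehat L_s(H)=H(x_s,x_s)+2\varepsilon\re\sum_{a,b}x_s^a\,\theta_{s,b}\,H_{ab}+O(\varepsilon^2\|H\|).$$
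For $1\le t\le\rho$, the polynomial $x^{\rho-t}H(x,x)$ has degree at most $m-2$. Therefore
$$\frac1{2\varepsilon}\sum_{s=1}^m\omega_s\,x_s^{\rho-t}\,\widehat L_s\ \longrightarrow\ \nu_t^\lambda\qquad\text{as }\varepsilon\to0 .$$
Also, $\widehat L_1,\dots,\widehat L_{2n+1}$ tend to the line forms. So for small $\varepsilon$ the span of $\widehat L_1,\dots,\widehat L_m$ contains a separating family.
\end{proof}

It remains to obtain all the dyadic forms from $\rho$ consecutive shifts of one array. Write a positive integer as $t=2^jk$ with $k$ odd, and put $\mu_t=\mu_{j,k}$. The form $\mu_t$ involves only entries $H_{ab}$ with $a+b\ge t$. Call $t$ \emph{active} if $k<2\lfloor n/2^j\rfloor$. There are $\rho$ active numbers, and they all lie in $\{1,\dots,2n-1\}$. Call the other elements of this set \emph{gaps}.

A gap has the form $t=2^j(2\lfloor n/2^j\rfloor+1)$. Such a number is at most $2n$ exactly when $2^{j-1}$ occurs in the binary expansion of $n$. So, if $n=2^{e_1}+\dots+2^{e_{\alpha(n)}}$ with $e_1>e_2>\cdots$, the gaps are
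$$t_h=2\,(2^{e_1}+\dots+2^{e_h}),\qquad1\le h<\alpha(n).$$
Since $n<t_h/2+2\cdot2^{e_{h+1}}$, any two gaps $t<t'$ satisfy
\begin{equation}\label{e:gaps}
n-t'<-t/2 .
\end{equation}

We will obtain $\mu_t$ from the $t$-th shift. This wastes the shifts at the gaps and misses the active numbers above $\rho$. Inequality \eqref{e:gaps} allows us to place the missing forms in the gaps.

\begin{lemma}[Filling the gaps]\label{l:fill}
For each gap $t$, let $\psi_t$ be a real linear form that involves only entries $H_{ab}$ with $a+b\ge t$. Then there is an array $\lambda$ with $\nu_t^\lambda=\psi_t$ for every gap $t$.
\end{lemma}
\begin{proof}
For a gap $t$ put
$$R_t=\{(a-t,\,b)\colon\ 0\le b\le a\le n,\ a+b\ge t\}.$$
Every $(c,b)\in R_t$ satisfies $c+b\ge0$ and $-t/2\le c\le n-t$. The form $\nu_{t'}^\lambda$ depends only on the entries $\lambda_{c,b}$ with $c\le n-t'$. Hence, by \eqref{e:gaps}, the sets $R_t$ are disjoint, and the entries in $R_t$ do not affect $\nu_{t'}^\lambda$ for any gap $t'>t$.

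Start with $\lambda=0$ and treat the gaps in decreasing order. When we reach $t$, the array is supported where $c+b\ge0$. So $\psi_t-\nu_t^\lambda$ involves only entries $H_{ab}$ with $a+b\ge t$. Because $H$ is Hermitian, this form can be written as $\im\sum\beta_{ab}H_{ab}$, with complex $\beta_{ab}$ and with the sum taken over $b\le a$, $a+b\ge t$. Set $\lambda_{a-t,b}=\beta_{ab}$ on $R_t$. Now $\nu_t^\lambda=\psi_t$, and the forms at larger gaps are unchanged.
\end{proof}

\begin{theorem}[$4n+1-\alpha(n)$ functionals are sufficient]\label{t:all}
Let $n\ge1$ and $m=4n+1-\alpha(n)$. For any distinct real $x_1,\dots,x_m$ there are complex linear functionals, arbitrarily close to the evaluations at these points, that identify $\C_n[x]$. In particular, for every $d\ge2$ some $4d-3-\alpha(d-1)$ vectors do phase retrieval in $\C^d$.
\end{theorem}
\begin{proof}
For $j\ge0$ define an array $\lambda^{j}$ as follows. If $b=2^jb'+r$ with $0\le r<2^j$, put
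$$\lambda^{j}_{c,b}=\begin{cases}(-1)^{b'}&\text{if }c=r-2^jb',\\0&\text{otherwise.}\end{cases}$$
Denote its shifts by $\nu_t^{j}$. By construction, $\nu^{j}_{2^jk}=\mu_{j,k}$ for all $k\ge0$. Thus, if $t=2^jk$ with $k$ odd, then
\begin{equation}\label{e:levels}
\nu_t^{\,l}=0\quad\text{for }l<j,\qquad\qquad\nu_t^{\,j}=\mu_t .
\end{equation}

If this $t$ is a gap, then $\nu_t^{\,l}=0$ for $l\ge j$ as well. Indeed, a non-zero entry $\lambda^{l}_{c,b}$ has $c\ge-2^l\lfloor n/2^l\rfloor\ge-2^j\lfloor n/2^j\rfloor$. The corresponding row index of $H$ is
$$a=c+t\ \ge\ 2^j\lfloor n/2^j\rfloor+2^j\ >\ n .$$

There are $\rho$ active numbers. So the number of gaps in $\{1,\dots,\rho\}$ equals the number of active numbers greater than $\rho$. Choose a bijection $\sigma$ from the former to the latter. Since $\sigma(t)>t$, Lemma~\ref{l:fill} gives an array $\lambda^*$ whose $t$-th shift is $\mu_{\sigma(t)}$ for every gap $t\le\rho$. (For the other gaps take $\psi_t=0$.)

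Choose $J$ with $2^J>2n$. For $\eta>0$ put
$$\lambda=\sum_{j=0}^{J-1}\eta^j\lambda^{j}+\eta^J\lambda^* .$$
If $t=2^jk\le\rho$ is active, with $k$ odd, then \eqref{e:levels} gives $\eta^{-j}\nu_t^\lambda\to\mu_t$ as $\eta\to0$. If $t\le\rho$ is a gap, then $\eta^{-J}\nu_t^\lambda=\mu_{\sigma(t)}$. So, after rescaling, the forms $\nu_1^\lambda,\dots,\nu_\rho^\lambda$ converge to the $\rho$ forms of Lemma~\ref{l:dyadic}, in some order. For a fixed small $\eta$ they are therefore separating together with the line forms. Lemma~\ref{l:perturb} completes the proof.
\end{proof}

\begin{example}[Degree seven]
For $n=7$ we have $\alpha(n)=3$ and $\rho=11$. The gaps are $8$ and $12$. The shifts $1,\dots,7,9,10,11$ supply the forms $\mu_t$ with the same indices, and the eighth shift supplies $\mu_{13}$. Hence $26$ vectors do phase retrieval in $\C^8$, where the $4d-4$ conjecture predicted $28$.
\end{example}

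\begin{theorem}[The number of non-adaptive measurements]\label{t:exact}
Let $n\ge1$.
\begin{enumerate}
\item Each of the equalities $\mstd(n)=4n$ and $\mall(n)=4n$ holds if and only if $n$ is a power of two.
\item We have $\alpha(n)-1\le4n-\mall(n)\le2\alpha(n)-2$.
\item If $n$ is even and $\alpha(n)=2$, then $\mstd(n)=\mall(n)=4n-1$.
\item If $n$ is even and $\alpha(n)=3$, then $\mall(n)=4n-2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{t:points} gives $\mstd(n)\le4n-1$ when $\alpha(n)\ge2$, and Theorem~\ref{t:all} gives $\mall(n)\le4n+1-\alpha(n)$. The lower bound of Theorem~\ref{t:known} is always at least $4n+2-2\alpha(n)$. It equals $4n$ when $\alpha(n)=1$. For even $n$ it equals $4n-1$ when $\alpha(n)=2$, and $4n-2$ when $\alpha(n)=3$. Together with $\mall(n)\le\mstd(n)\le4n$, these bounds give all four statements.
\end{proof}

\begin{remark}
By \cite{HK} we have $\mall(3)=11$, so Theorem~\ref{t:points} also gives $\mstd(3)=11$. Our unbounded saving is proved only for general linear functionals, and for these we give no efficient reconstruction algorithm. We do not know whether $\mstd(n)\le4n-2$ for some $n$.
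\end{remark}

\end{document}
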